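\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tm}{T_{\max}}

\begin{document}
\title[The blow-up alternative for subdiffusive PDEs]{On the sharpness of the blow-up alternative for fractional in time semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the subdiffusive problem $\partial_t^\gamma u+Au=f(u)+z$, $0<\gamma<1$, in the spaces $V_\alpha=D(A^{\alpha/2})$, within the framework of Antil, Gal and Warma. A solution with finite lifespan is known to be unbounded in $V_\alpha$. We ask whether its norm must tend to infinity, as it does for $\gamma=1$. We first show that it must if $f$ is a gradient and $\alpha\le1$, provided that $u(0)\in V_1$ and $z$ is absolutely continuous in time with values in $L^2$. In the second part we show that neither $\alpha\le1$ nor the gradient structure can be dropped. For every $\alpha\in(1,2)$ we construct a self-adjoint operator $A$, a smooth scalar nonlinearity and a smooth control such that the solution returns to a fixed ball at times accumulating at its blow-up time. We obtain the same behavior for an autonomous quadratic system of Caputo ODEs. All results hold for every $0<\gamma<1$.
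\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The local theory of a semilinear evolution equation usually ends with a blow-up alternative. It is the tool that turns a priori bounds into global solutions, and in optimal control it decides on which time intervals the state is defined. In this paper we examine the alternative for
\begin{equation}\label{eq}
\begin{cases}
\partial_t^\gamma u+Au=f(u)+z&\text{in }\Omega\times(0,\infty),\\
u(\cdot,0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\partial_t^\gamma$ is the Caputo derivative of order $0<\gamma<1$, $A$ is a positive self-adjoint operator and $z$ is a control.

Antil, Gal and Warma \cite{AGW} treat \eqref{eq} in the scale $V_\alpha=D(A^{\alpha/2})$, for maps $f:V_\alpha\to V_\beta$ that are Lipschitz on bounded sets. Their control theory is set in the range $-1\le\beta\le0$, $\beta\le\alpha<\beta+2$, which we adopt. They prove \cite[Theorem 3.4]{AGW} that a finite maximal time $\Tm$ forces
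\begin{equation}\label{limsup}
\limsup_{t\uparrow\Tm}|u(t)|_\alpha=\infty ;
\end{equation}
see also the monograph \cite{GW} for the uncontrolled problem. When $\gamma=1$ the equation can be restarted at any time, and this gives
\begin{equation}\label{lim}
\lim_{t\uparrow\Tm}|u(t)|_\alpha=\infty .
\end{equation}
When $\gamma<1$ there is no semigroup property and restarting is not possible. The proof of \cite[Theorem 5.2]{AGW} quotes the alternative in the form \eqref{lim} with $\alpha=1$, although \eqref{limsup} suffices there. Our goal is to determine how far \eqref{limsup} can be improved to \eqref{lim}. We call a blow-up \emph{intermittent} if \eqref{lim} fails.

For general Volterra equations $x(t)=a(t)+\int_0^tk(t,s,x(s))\,ds$ the question was raised by Miller \cite{Mi}. Artstein \cite{Ar} answered it negatively by a suitable choice of $k$, and Herdman \cite{Her} gave sufficient conditions for a true limit. In \eqref{eq} the kernel is prescribed and $f$ does not depend on time. In this setting we know of no earlier example of intermittent blow-up, and of no proof of \eqref{lim} for general gradient nonlinearities. The theory of Akagi and Nakajima \cite{AN} for nonconvex energies gives local existence, and global existence under a smallness or coercivity condition. We impose neither condition.

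Our main results, valid for every $0<\gamma<1$, are the following.
\begin{itemize}
\item \textbf{Gradients, $\alpha\le1$.} If $f$ is a gradient, $u_0\in V_1$ and $z\in W^{1,1}_{\rm loc}([0,\infty);L^2(\Omega))$, then \eqref{lim} holds (Theorem \ref{thm-lim}).
\item \textbf{Gradients, $1<\alpha<2$.} If $A$ has infinitely many multiple eigenvalues, intermittent blow-up occurs with $z=0$ for some smooth nonlocal gradient $f$ (Theorem \ref{thm-grad}). For a specially constructed $A$, it occurs with a scalar function $f\in C^\infty(\R)$ and a smooth control (Theorem \ref{thm-scalar}). Thus $\alpha=1$ is the exact threshold for scalar nonlinearities when all operators of \cite{AGW} are admitted (Corollary \ref{cor}).
\item \textbf{No gradient structure.} Intermittent blow-up occurs for an autonomous homogeneous quadratic system of Caputo ODEs (Theorem \ref{thm-quad}). Hence it occurs in \eqref{eq} for every $A$ and $\alpha$, with $z=0$ and a nonlocal polynomial $f$ of degree two.
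\end{itemize}

Several ingredients come from earlier work. The positive result rests on the positive definiteness of the memory kernel \cite{St,TYZ} and on an energy that includes the memory, as in \cite{FKW}. The examples exploit the flexibility of solutions of linear Caputo equations, shown by Bucur \cite{Bu}. Choosing a trajectory first and fitting a potential to it afterwards is a device used by Tao \cite{Tao} for wave systems, and by Fritz \cite{Fr} to show that the energy of a time-fractional gradient flow need not be monotone. We also use approximation by ridge functions \cite{Pi} and Floquet theory \cite{Ku}.

The paper is arranged as follows. Section \ref{s2} fixes the hypotheses. Section \ref{s3} contains the positive result. The gradient examples are built in Section \ref{s4} and the quadratic one in Section \ref{s5}. Three technical lemmas are proved in the Appendix.

\section{The functional setting}\label{s2}

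Fix $\gamma\in(0,1)$. For $a>0$ let $g_a(t)=t^{a-1}/\Gamma(a)$ if $t>0$ and $g_a(t)=0$ otherwise. The Caputo derivative is $\partial_t^\gamma v=\frac{d}{dt}\,g_{1-\gamma}*(v-v(0))$. In finite dimensions we read $\partial_t^\gamma v=k$ as $v=v(0)+g_\gamma*k$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$.

\begin{enumerate}
\item[(HA)] $A$ is an unbounded, strictly positive, self-adjoint operator in $L^2(\Omega)$ with compact resolvent.
\end{enumerate}
The norm of $V_\alpha$ is $|v|_\alpha=\|A^{\alpha/2}v\|$. We write $X_N$ for the span of the first $N$ eigenfunctions and $\Pi_N$ for the orthogonal projection onto $X_N$.
\begin{enumerate}
\item[(Hf)] $-1\le\beta\le0$, $\beta\le\alpha<\beta+2$, and $f:V_\alpha\to V_\beta$ is Lipschitz on bounded sets, with $f(0)=0$.
\item[(HG)] For each $N$, the vector field $\Pi_Nf$ on $X_N$ is a gradient.
\end{enumerate}

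\begin{remark}\label{rem-scalar}
Hypothesis (H3) of \cite{AGW} is phrased for maps induced by a function $f:\R\to\R$. Only the mapping property (Hf) enters the local theory there, and \cite[Example 6.3]{AGW} applies it to a nonlocal quadratic map. A scalar function satisfying (Hf) with $\beta=0$ also satisfies (HG). Indeed, by Fubini's theorem a potential is $\int_\Omega F(v)\,dx$, where $F(s)=\int_0^sf$.
\end{remark}

Let $S_\gamma(t)=E_{\gamma,1}(-t^\gamma A)$ and $P_\gamma(t)=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma A)$, where $E_{a,b}$ is the Mittag-Leffler function. By \cite[Proposition 2.8]{AGW},
\begin{equation}\label{P}
|P_\gamma(t)v|_\alpha\le Ct^{\kappa-1}|v|_\beta,\qquad \kappa:=\tfrac\gamma2(2-\alpha+\beta)>0 .
\end{equation}
A mild solution on $[0,T)$ is a function $u\in C([0,T);V_\alpha)$ with $u=S_\gamma u_0+P_\gamma*(f(u)+z)$.

\begin{theorem}[{\cite[Theorem 3.4]{AGW}}]\label{thm-AGW}
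Assume (HA) and (Hf). Let $u_0\in V_\alpha$ and $z\in L^\infty_{\rm loc}([0,\infty);L^2(\Omega))$. Then \eqref{eq} has a unique maximal mild solution, defined on $[0,\Tm)$. If $\Tm<\infty$, then \eqref{limsup} holds.
\end{theorem}

\begin{definition}
The solution \emph{blows up intermittently} in $V_\alpha$ if $\Tm<\infty$ and $\liminf_{t\uparrow\Tm}|u(t)|_\alpha<\infty$.
\end{definition}

We recall from \cite{GKMR} that $E_{\gamma,1}(-\tau^\gamma)$ decreases from $1$ to $0$ on $[0,\infty)$, with derivative $-p$, where
\[
p(\tau):=\tau^{\gamma-1}E_{\gamma,\gamma}(-\tau^\gamma)>0 .
\]
The function $p$ is real analytic on $(0,\infty)$, unbounded near $0$, and has integral $1$. On an eigenspace with eigenvalue $\lambda$,
\begin{equation}\label{scale}
\lambda P_\gamma(t)=r^{-1}p(t/r),\qquad r=\lambda^{-1/\gamma}.
\end{equation}

\section{A true limit in the energy space and below}\label{s3}

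We begin with a coercivity estimate that controls the whole past of a trajectory.

\begin{lemma}\label{lem-D}
Let $X$ be a Euclidean space, $F:X\to X$ locally Lipschitz, and $h:[0,T]\to X$ of bounded variation. Let $v\in C([0,T];X)$ solve $\partial_t^\gamma v=F(v)+h$. Then $v$ is absolutely continuous and, with $c=c(\gamma)>0$,
\[
D_v(t):=\int_0^t(\partial_t^\gamma v,v')\,ds\ \ge\ c\,t^{-\gamma}\sup_{s\le t}\|v(s)-v(0)\|^2,\qquad 0<t\le T .
\]
\end{lemma}

\begin{proof}
Put $k=F(v)+h$. Extend $k$ by $0$ and $v$ by $v(0)$ to negative times, and let $\delta_\varepsilon v=v-v(\cdot-\varepsilon)$. In the norm $\|\cdot\|_\mu$ of $L^1((0,T),e^{-\mu t}dt)$,
\[
\|\delta_\varepsilon v\|_\mu\le\mu^{-\gamma}\|\delta_\varepsilon k\|_\mu\le C\mu^{-\gamma}(\|\delta_\varepsilon v\|_\mu+\varepsilon),
\]
with $C$ independent of $\mu$ and $\varepsilon$. Taking $\mu$ large shows that $v$, and hence $k$, has bounded variation. Therefore $v'=g_\gamma*dk\in L^1$, $k=g_{1-\gamma}*v'$, and $g_{1-\gamma}*|v'|$ is bounded by the total variation of $k$.

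Let $w=v'1_{(0,t)}$. Then
\[
D_v(t)=\frac12\iint g_{1-\gamma}(|s-s'|)\,(w(s),w(s'))\,ds\,ds'=c\int_\R|\xi|^{\gamma-1}\|\widehat w(\xi)\|^2d\xi .
\]
The double integral converges absolutely. The second equality follows by writing $g_{1-\gamma}(s)=c\int_0^\infty e^{-\lambda s}\lambda^{\gamma-1}d\lambda$ and taking the Fourier transform of $e^{-\lambda|s|}$. For $s\le t$, the Cauchy--Schwarz inequality now gives
\[
\|v(s)-v(0)\|\le\frac1{2\pi}\int_\R\|\widehat w(\xi)\|\min\{s,2/|\xi|\}\,d\xi\le Cs^{\gamma/2}D_v(t)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{The improved alternative}]\label{thm-lim}
Assume (HA), (Hf), (HG) and $\alpha\le1$. Let $u_0\in V_1$ and $z\in W^{1,1}_{\rm loc}([0,\infty);L^2(\Omega))$. If $\Tm<\infty$, then \eqref{lim} holds. If in addition $|f(v)|_\beta\le C(1+|v|_\alpha)^q$ with $q>1$, then for some $c>0$,
\[
1+|u(t)|_\alpha\ge c\,(\Tm-t)^{-\kappa/(q(q-1))},\qquad 0<t<\Tm .
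\]
\end{theorem}

\begin{proof}
Set $C_f(R)=1+\sup\{|f(v)|_\beta:|v|_\alpha\le R\}$. Let $0<t_0<T<\Tm$ and suppose that $|u(t_0)|_\alpha<L$. The constants $C$ below may depend on the data and on $\Tm$, but not on $t_0$, $T$, $L$ or $N$.

Let $u_N$ solve \eqref{eq} with data $\Pi_Nf$, $\Pi_Nz$, $\Pi_Nu_0$. Then
\[
u_N-\Pi_Nu=P_\gamma*\Pi_N(f(u_N)-f(u)),
\]
and $\Pi_Nu\to u$ in $C([0,T];V_\alpha)$. By \eqref{P} and the singular Gronwall inequality, $u_N$ exists on $[0,T]$ for large $N$ and converges to $u$ in that space. Fix a large $N$ and write $v=u_N$, so that $|v(t_0)|_\alpha\le L$.

By (HG), the function $\Phi(x)=\int_0^1\langle f(sx),x\rangle\,ds$ has gradient $\Pi_Nf$ on $X_N$. Since $\beta\ge-1$, we have $|\Phi(x)|\le C\,C_f(|x|_\alpha)|x|_1$. Testing the equation with $v'$ gives
\[
E:=D_v(t_0)+\tfrac12|v(t_0)|_1^2=\tfrac12|v(0)|_1^2+\Phi(v(t_0))-\Phi(v(0))+\int_0^{t_0}(z,v')\,ds .
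\]
After an integration by parts, the last term is at most $C\sup_{s\le t_0}\|v(s)-v(0)\|$. This is at most $CE^{1/2}$ by Lemma \ref{lem-D}. Hence $E\le C+C\,C_f(L)E^{1/2}$, and so $E^{1/2}\le C\,C_f(L)$.

Now switch off the sources at $t_0$, and consider
\[
\ell=S_\gamma v(0)+P_\gamma*\big(1_{(0,t_0)}\Pi_N(f(v)+z)\big).
\]
Lemma \ref{lem-D} applies to $\ell$. We have $\ell=v$ on $[0,t_0]$ and $\partial_t^\gamma\ell=-A\ell$ afterwards. Thus $D_\ell(t)+\frac12|\ell(t)|_1^2=E$ for $t\ge t_0$. Since $D_\ell\ge0$ and $\alpha\le1$,
\[
|\ell(t)|_\alpha\le K\quad(t\ge t_0)\qquad\text{for any }K\ge C\,C_f(L).
\]
By \eqref{P}, for $t_0\le t\le T$,
\[
|v(t)|_\alpha\le K+C(t-t_0)^\kappa\,C_f\Big(\sup_{[t_0,t]}|v|_\alpha\Big).
\]
Suppose that $C(\Tm-t_0)^\kappa C_f(2K)<K$. By continuity, $|v|_\alpha\le2K$ on $[t_0,T]$. Letting $N\to\infty$ and then $T\uparrow\Tm$ contradicts \eqref{limsup}. Consequently
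\[
(\Tm-t_0)^\kappa\ge\frac{K}{C\,C_f(2K)} .
\]
For fixed $L$ this keeps $t_0$ away from $\Tm$, which proves \eqref{lim}. The rate follows by taking $K=C(1+L)^q$.
\end{proof}

\section{Intermittent blow-up above the energy space}\label{s4}

In this section $1<\alpha<2$. A high mode can then be large in $V_\alpha$ while it carries almost no energy. We force such a mode so that, after the force has ended, its memory takes it to zero, back to a large value, and to zero again. The rebound starts the next mode and supplies its energy.

\subsection{A gradient nonlinearity}

For bounded $K:\R\to\R^2$ we write $(p*K)(\tau)=\int_0^\infty p(s)K(\tau-s)\,ds$.

\begin{lemma}\label{lem-prof}
There are $\sigma\in(-1,0)$ and a smooth $K:\R\to\R^2$, constant on $(-\infty,-2]$ and zero on $[\sigma,\infty)$, such that $\psi=p*K$ satisfies
\[
|\psi|\ge1\ \text{ on }(-\infty,\sigma]\cup\{2\},\qquad \psi(1)=\psi(3)=0 .
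\]
\end{lemma}

\begin{proof}
For any open interval $I\subset(-\infty,0)$, the map $h\mapsto((p*h)(j))_{j=1,2,3}$ takes $C_c^\infty(I)$ onto $\R^3$. Indeed, a relation $\sum_jc_jp(j-s)=0$ on $I$ extends analytically to $s<1$. Letting $s\uparrow1$ gives $c_1=0$, and repeating the argument gives $c_2=c_3=0$.

Choose $K_2\in C_c^\infty(-2,-1)$ so that $\psi_2=p*K_2$ takes the values $0,1,0$ at $1,2,3$. Since $\psi_2$ is analytic on $(-1,\infty)$, it has no zero on some interval $[\sigma_0,\sigma]\subset(-1,0)$. Let $K_1$ be smooth, equal to $1$ on $(-\infty,\sigma_0]$ and to $0$ on $[\sigma,\infty)$. Adding an element of $C_c^\infty(\sigma_0,\sigma)$, we arrange that $\psi_1=p*K_1$ vanishes at $1$ and $3$. As $\psi_1=1$ on $(-\infty,\sigma_0]$, a multiple of $(K_1,K_2)$ has the required properties.
\end{proof}

\begin{theorem}[\textbf{Nonlocal gradients}]\label{thm-grad}
Let $1<\alpha<2$, and let $A$ satisfy (HA) and have infinitely many multiple eigenvalues. There are a finite combination $u_0$ of eigenfunctions and a smooth map $f$, satisfying (HG) and (Hf) with $\beta=0$, such that the solution of \eqref{eq} with $z=0$ blows up intermittently in $V_\alpha$. This solution is bounded in $V_1$.
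\end{theorem}

The spectral assumption holds, for instance, for the Dirichlet Laplacian on a square or a disk.

\begin{proof}
\emph{Step 1: the trajectory.} Fix an eigenfunction $\varphi$ with $|\varphi|_\alpha=1$. We shall choose planes $Y_0,Y_1,\dots$, each contained in an eigenspace, orthogonal to each other and to $\varphi$. Let $\pi_n$ be the projection onto $Y_n$.

Take any such $Y_0$ and $y_0\in Y_0$ with $|y_0|_\alpha>1$, and put $v_0(t)=S_\gamma(t)y_0$. There are $0<a_0<b_0$ such that, for $n=0$,
\begin{equation}\label{ind1}
|\pi_nv_n(a_n)|_\alpha>n+1,\qquad |v_n(b_n)|_\alpha<1 .
\end{equation}
For $n\ge1$ we construct times $b_{n-1}<t_n<a_n<b_n<b_{n-1}+2^{-n}$ and a smooth $h_n:\R\to Y_{n-1}\oplus Y_n$, supported in a compact interval $I_n\subset(a_{n-1},t_n)$. The function $v_n=v_{n-1}+P_\gamma*h_n$ will satisfy \eqref{ind1} and
\begin{gather}
|v_n(t_n)|_\alpha<1,\qquad \sup_{t\ge0}|v_n-v_{n-1}|_1\le2^{-n},\label{ind2}\\
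|(\pi_{n-1}+\pi_n)v_n|_\alpha>n\ \text{ on }I_n,\qquad \int(h_n,v_n')\,dt=0 .\label{ind3}
\end{gather}

Suppose that $v_{n-1}$ is given, and put $b=b_{n-1}$ and $y=\pi_{n-1}v_{n-1}$. By \eqref{ind1} there is an interval $[a',a'']\subset(a_{n-1},b)$ on which $|y|_\alpha>n$ and $y$ is not constant. Choose $k\in C_c^\infty((a',a'');Y_{n-1})$ with $\int(k,y')\,dt=1$. Let $\chi$ be smooth, with $\chi=0$ for $t\le a'$ and $\chi=1$ for $t\ge a''$.

Let $\lambda$ be a large multiple eigenvalue, $Y_n\cong\R^2$ a plane in its eigenspace, and $r=\lambda^{-1/\gamma}$. Define
\[
h(t)=(n+2)\lambda^{1-\alpha/2}\chi(t)\,K\Big(\frac{t-b}r\Big)\in Y_n,\qquad d=P_\gamma*h .
\]
We use \eqref{scale}, the uniform continuity of $\chi$ and $p\in L^1$. They give, uniformly in $t$ as $\lambda\to\infty$,
\begin{equation}\label{resp}
\lambda^{\alpha/2}d(t)=(n+2)\chi(t)\,\psi\Big(\frac{t-b}r\Big)+o(1).
\end{equation}
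In particular $\sup_t|d|_1\to0$. The total variation of $\chi(t)K((t-b)/r)$ is bounded independently of $r$. Since $\alpha>1$, it follows that
\[
\Big|\int(h,d')\,dt\Big|\le\|h'\|_{L^1}\|d\|_{L^\infty}=O(\lambda^{1-\alpha})\to0 .
\]
Put $h_n=h+sk$ with $s\in\R$. By orthogonality,
\[
\int(h_n,v_n')\,dt=\int(h,d')\,dt+s+s^2\int\big(k,(P_\gamma*k)'\big)\,dt .
\]
For large $\lambda$ this vanishes at some $s=s(\lambda)$ with $s(\lambda)\to0$. Set
\[
I_n=[a',b+\sigma r],\qquad t_n=b+r,\qquad a_n=b+2r,\qquad b_n=b+3r .
\]
For large $\lambda$, the inequality in \eqref{ind3} holds on $[a',a'']$ because of $y$, and on the rest of $I_n$ by \eqref{resp}. Properties \eqref{ind1} and \eqref{ind2} follow from \eqref{resp}, Lemma \ref{lem-prof} and $|v_{n-1}(b)|_\alpha<1$. This completes the induction.

Let $T=\lim b_n<\infty$. Write $S_\gamma(t)\varphi=c(t)\varphi$, so that $c$ is smooth with $c'<0$ on $(0,\infty)$. Since $v_m=v_n$ on $[0,a_n]$ for $m\ge n$, we may define $u=c\varphi+\lim v_n$ on $[0,T)$. With $u_0=\varphi+y_0$,
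\begin{equation}\label{traj}
u=S_\gamma u_0+P_\gamma*\sum_nh_n,\qquad |u(t_n)|_\alpha\le2,\qquad |u(a_n)|_\alpha>n+1 .
\end{equation}
By \eqref{ind2}, $u$ is bounded in $V_1$. Each plane is forced at most twice, so each $\pi_nu$ extends smoothly to $(0,T]$.

\emph{Step 2: the potential.} We use the coefficient of $\varphi$ as a clock. Put $q_n=(\pi_{n-1}+\pi_n)u$ and $W_n(t)=\int_0^t(h_n,q_n')\,ds$. By \eqref{ind3}, $W_n$ is supported in $I_n$. On $Z_n=\R\varphi\oplus Y_{n-1}\oplus Y_n$ define
\[
\Phi_n(c(t)\varphi+y)=\zeta(y-q_n(t))\big[W_n(t)+(h_n(t),y-q_n(t))\big]
\]
for $0<t<T$ and $y\in Y_{n-1}\oplus Y_n$, and put $\Phi_n=0$ elsewhere. Here $\zeta$ is a smooth cutoff equal to $1$ near $0$. If its support is small, then $\Phi_n\in C_c^\infty(Z_n)$ is supported in $\{|x|_\alpha>n\}$, by \eqref{ind3}.

At $y=q_n(t)$, the gradient of this expression in $y$ is $h_n(t)$, and its derivative in $t$ is $W_n'-(h_n,q_n')=0$. Extend $\Phi_n$ to $L^2(\Omega)$ by composing it with the projection onto $Z_n$. Then
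\begin{equation}\label{fit}
\nabla\Phi_n(u(t))=h_n(t),\qquad 0\le t<T .
\end{equation}
On a bounded subset of $V_\alpha$, only finitely many terms of $f=\sum_n\nabla\Phi_n$ are nonzero. Hence $f$ is smooth and satisfies (HG) and (Hf) with $\beta=0$. By \eqref{traj} and \eqref{fit}, $u$ is the maximal mild solution and $\Tm=T$.
\end{proof}

\subsection{A scalar nonlinearity}

We next replace the nonlocal map by a single function on $\R$. The first step is to approximate each $\Phi_n$ by ridge functions that vanish on the same ball. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem-ridge}
Let $Z$ be spanned by finitely many eigenfunctions, with $\dim Z\ge2$, and let $\rho>0$. Let $\Phi\in C^\infty(Z)$ vanish near $\{|x|_\alpha\le\rho\}$. Then $\Phi$ is a limit in $C^\infty(Z)$ of finite sums of functions $x\mapsto H((\nu,x))$. Here $\nu\in Z$, $\|\nu\|=1$, $H\in C_c^\infty(\R)$, and $H(s)=0$ for $|s|\le\rho|\nu|_{-\alpha}$.
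\end{lemma}

\begin{theorem}[\textbf{Scalar nonlinearities}]\label{thm-scalar}
Let $1<\alpha<2$ and $\Omega=(0,2)$. There are an operator $A$ satisfying (HA), a function $f\in C^\infty(\R)$ satisfying (Hf) with $\beta=0$, and a control $z\in C^\infty([0,\infty);L^2(\Omega))$, such that the solution of \eqref{eq} with $u_0=0$ blows up intermittently in $V_\alpha$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to ridge functions.} Apply Theorem \ref{thm-grad} to $A_0=1-\partial_x^2$ on $(0,1)$ with periodic boundary conditions. The norms of $\xi$ and $\nu_j$ below refer to $A_0$. Multiply the solution by a smooth cutoff with values in $[0,1]$, equal to $0$ near $t=0$ and to $1$ for $t\ge a_0$. Call the product $\xi$.

Every Fourier coefficient of $\xi$ is smooth on $[0,T]$ and vanishes near $0$. The cutoff changes only the term $S_\gamma u_0$ in \eqref{traj}, so $\partial_t^\gamma\xi+A_0\xi-\sum_nh_n$ is smooth on $[0,T]$. The identity \eqref{fit} holds for $\xi$ when $n$ is large. Since $H^1(0,1)\subset L^\infty(0,1)$,
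\[
B:=1+\sup_{t<T}\|\xi(t)\|_{L^\infty}<\infty .
\]
For each large $n$, apply Lemma \ref{lem-ridge} to $\Phi_n$ with $\rho=n$. Take the approximation so accurate that its gradient along $\xi$ differs from $h_n$ by at most $2^{-n}$ in $C^n([0,T];L^2)$. Listing all the ridge terms in order, we obtain
\begin{equation}\label{ridge}
\partial_t^\gamma\xi+A_0\xi=z_0+\sum_{j\ge1}G_j(y_j)\nu_j,\qquad y_j=(\nu_j,\xi)\in C^\infty[0,T],
\end{equation}
with $z_0\in C^\infty([0,T];L^2)$. Each $\nu_j$ is a trigonometric polynomial with $\|\nu_j\|=1$. Each $G_j\in C_c^\infty(\R)$ vanishes for $|s|\le\rho_j|\nu_j|_{-\alpha}$, where $1\le\rho_1\le\rho_2\le\dots\to\infty$. In particular, the sum is locally finite on $[0,T)$.

\emph{Step 2: one small interval for each ridge term.} Extend functions on $(0,1)$ by zero to $\Omega$. We shall choose, inductively, numbers $\omega_j,\Lambda_j>0$ and intervals $E_j\subset(2-2^{1-j},2-2^{-j})$ of length $\mu_j$. Given these, put
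\[
e_j=\mu_j^{-1/2}1_{E_j},\qquad \sin\varepsilon_j=\omega_j\mu_j^{1/2}\quad(0<\varepsilon_j<\pi/2),\qquad M_j=\omega_j|\nu_j|_{-\alpha}.
\]
Let $R_j$ be the rotation of the plane spanned by $\nu_j,e_j$ with $R_j\nu_j=\nu_j\cos\varepsilon_j+e_j\sin\varepsilon_j$. It acts as the identity on the orthogonal complement. Starting from $U_0=I$, $f_0=0$ and $w_0=\xi$, define
\begin{gather*}
U_j=U_{j-1}R_j,\qquad f_j(s)=f_{j-1}(s)+\frac{G_j(s/\omega_j)}{\omega_j\mu_j},\\
\eta_j=\Lambda_j^{-1}G_j(y_j)\cot\varepsilon_j,\qquad w_j=w_{j-1}+\eta_je_j,\qquad u^j=U_jw_j .
\end{gather*}
Let $A'$ equal $A_0$ on $L^2(0,1)$, with $A'e_j=\Lambda_je_j$. Define the residuals
\begin{equation}\label{res}
z_j=\partial_t^\gamma w_j+A'w_j-U_j^{-1}f_j(u^j)-\sum_{i>j}G_i(y_i)\nu_i .
\end{equation}
For $j=0$ this agrees with \eqref{ridge}.

We describe the choices at step $j$, dropping the index from $\omega,\mu,\Lambda,\varepsilon,\nu,e,y,\eta,G,R$. Since $U_{j-1}e=e$,
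\[
u^j=u^{j-1}+q\,U_{j-1}\nu+\omega\tilde y\,1_{E_j},\qquad q=(\cos\varepsilon-1)y-\eta\sin\varepsilon,\qquad \tilde y=y+\eta\cot\varepsilon .
\]
The function $U_{j-1}\nu$ is bounded. On $(1,2)$ it is a combination of $e_1,\dots,e_{j-1}$. By induction, $u^j$ is constant on each of $E_1,\dots,E_j$, with values in $C^\infty[0,T]$, and vanishes on the rest of $(1,2)$.

First fix $\omega$ so large that the sequence $M_j$ is nondecreasing and
\[
M_j\ge B+1+\sup_{t<T}\|u^{j-1}(t)\|_{L^\infty(\Omega)} .
\]
The increment $f_j-f_{j-1}$ vanishes on $[-\rho_jM_j,\rho_jM_j]$. We shall require
\begin{equation}\label{c1}
\sup_{t\le T}\|q\,U_{j-1}\nu\|_{L^\infty}\le2^{-j}.
\end{equation}
Then $|u^j|\le B$ on $(0,1)$, so $f_j(u^j)$ vanishes there. Moreover the increment acts only on $E_j$, and
\[
f_j(u^j)=f_{j-1}(u^{j-1}+q\,U_{j-1}\nu)+\Big[\mu^{1/2}f_{j-1}(\omega\tilde y)+\frac{G(\tilde y)}{\sin\varepsilon}\Big]e .
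\]
Using $U_j^{-1}e=R^{-1}e=\nu\sin\varepsilon+e\cos\varepsilon$, we find
\begin{align*}
z_j-z_{j-1}={}&(\partial_t^\gamma\eta)e+\big(G(y)-G(\tilde y)\big)(\nu+e\cot\varepsilon)-\mu^{1/2}f_{j-1}(\omega\tilde y)R^{-1}e\\
&-R^{-1}U_{j-1}^{-1}f_{j-1}(u^{j-1}+q\,U_{j-1}\nu)+U_{j-1}^{-1}f_{j-1}(u^{j-1}).
\end{align*}
Let $\Lambda\to\infty$ with $\mu$ fixed. Then $\eta\to0$, $\partial_t^\gamma\eta\to0$ and $\tilde y\to y$ in $C^\infty[0,T]$, because $G(y)$ is smooth and vanishes near $0$. So the first two terms disappear. Next let $\mu\to0$. Then $\|R-I\|\to0$, and the limit $(\cos\varepsilon-1)y$ of $q$ tends to zero in $C^\infty[0,T]$. The remaining terms involve only finitely many smooth functions of $t$, so their sum tends to zero in $C^\infty([0,T];L^2)$.

We can therefore choose $\mu$ small, and then $\Lambda$ large, so that \eqref{c1} holds together with
\begin{gather}
\|z_j-z_{j-1}\|_{C^j([0,T];L^2)}\le2^{-j},\qquad \Lambda_j^{\alpha/2}\sup_t|\eta_j|\le2^{-j},\label{c2}\\
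\|U_j-U_{j-1}\|\le2^{-j},\qquad \|(U_j-U_{j-1})w\|_{L^\infty(\Omega\setminus E_j)}\le2^{-j}\|w\|\quad(w\in L^2),\label{c3}\\
\mu_j^{1/2}M_j\operatorname{Lip}(f_{j-1})\le2^{-j},\qquad \Lambda_j^\alpha\mu_j\ge1,\qquad \Lambda_j\ge j .\label{c4}
\end{gather}
The second inequality in \eqref{c2} uses $\alpha<2$. For \eqref{c3}, note that $(U_j-U_{j-1})w=a\,U_{j-1}\nu+b\,e$ with $|a|,|b|\le\varepsilon\|w\|$.

\emph{Step 3: the operator and the nonlinearity.} Complete $(e_j)$ to an orthonormal basis of $L^2(1,2)$ by bounded functions $e_i'$. Put $A'e_i'=\Lambda_i'e_i'$, where $\Lambda_i'\ge i$ and $\sum_i(\Lambda_i')^{-\alpha}\|e_i'\|_{L^\infty}^2\le1$. By \eqref{c3}, $U_j$ converges in norm to a unitary operator $U$. Then $A=UA'U^{-1}$ satisfies (HA), and $A\ge1$. Since $\rho_jM_j\to\infty$, the limit $f=\lim f_j$ belongs to $C^\infty(\R)$, and $f(0)=0$.

Let $v=Uw\in V_\alpha$, and let $w^\perp$ be the component of $w$ in the closed span of the $e_i'$. On $E_j$,
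\[
U_jw=\omega_j(\nu_j,w)+\mu_j^{-1/2}(e_j,w)\cos\varepsilon_j+w^\perp .
\]
Together with \eqref{c3} and \eqref{c4}, this gives
\begin{equation}\label{sup}
|v|\le4M_j|v|_\alpha\ \text{ on }E_j,\qquad |v|\le C|v|_\alpha\ \text{ on }\Omega\setminus\textstyle\bigcup_jE_j .
\end{equation}
Let $|v|_\alpha,|v'|_\alpha\le L$, and take $j_0$ with $\rho_{j_0}\ge4L$. For $j\ge j_0$ we have $f=f_{j-1}$ on $[-4LM_j,4LM_j]$. Hence, by \eqref{c4},
\begin{equation}\label{cell}
\|f(v)-f(v')\|_{L^2(E_j)}\le4\cdot2^{-j}|v-v'|_\alpha .
\end{equation}
On the rest of $\Omega$, \eqref{sup} bounds the supremum norm by a multiple of the $V_\alpha$ norm. Thus $f$ satisfies (Hf) with $\beta=0$.

\emph{Step 4: the solution.} By \eqref{c2}, $z_j$ converges in $C^\infty([0,T];L^2)$ to some $z_\infty$. Let $z$ be a smooth extension of $Uz_\infty$ to $[0,\infty)$. Also by \eqref{c2}, the function $u=U(\xi+\sum_j\eta_je_j)$ belongs to $C([0,T);V_\alpha)$, and $|u(t)|_\alpha$ differs from $|\xi(t)|_\alpha$ by at most $1$.

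Fix $T'<T$. For large $j$ the last sum in \eqref{res} vanishes on $[0,T']$. The bounds \eqref{sup} hold, with the same proof, for each $U_jw$ in place of $Uw$. Hence $f_j(u^j)=f(u^j)$ on $[0,T']$ for large $j$. As in \eqref{cell}, $\|f(u^j)\|_{L^2(E_i)}\le C2^{-i}$ on $[0,T']$, uniformly in $i$ and $j$. On each fixed $E_i$ we have $u^j\to u$ uniformly, and outside these intervals $f(u^j)=f(u)=0$. Therefore $f_j(u^j)\to f(u)$ in $C([0,T'];L^2)$.

Passing to the limit in the mild form of \eqref{res} gives $u=P_\gamma*(f(u)+z)$ on $[0,T)$. Finally, $|u(t_n)|_\alpha\le3$ and $|u(a_n)|_\alpha>n$, by \eqref{traj}.
\end{proof}

Remark \ref{rem-scalar} and Theorems \ref{thm-lim} and \ref{thm-scalar} give the exact range in which Theorem \ref{thm-AGW} can be improved for scalar nonlinearities.

\begin{corollary}\label{cor}
Let $0\le\alpha<2$ and $\Omega=(0,2)$. The following statements are equivalent.
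\begin{enumerate}
\item[(i)] $\Tm<\infty$ implies \eqref{lim} for every $A$ satisfying (HA), every $f\in C^\infty(\R)$ satisfying (Hf) with $\beta=0$, every $u_0\in V_2$ and every $z\in C^\infty([0,\infty);L^2(\Omega))$.
\item[(ii)] $\alpha\le1$.
\end{enumerate}
\end{corollary}

\section{Intermittent blow-up for a quadratic system}\label{s5}

In finite dimensions all norms are equivalent, and the proof of Theorem \ref{thm-lim} excludes intermittent blow-up for autonomous gradient systems. Without the gradient structure, a quadratic vector field is enough to produce it.

\begin{theorem}[\textbf{Quadratic systems}]\label{thm-quad}
There are $n\in\mathbb N$, a homogeneous quadratic map $\mathcal Q:\R^n\to\R^n$ and $x_0\in\R^n$ with the following property. The solution of $\partial_t^\gamma x=\mathcal Q(x)$, $x(0)=x_0$, has $\Tm=1$ and satisfies
\[
0<\limsup_{t\uparrow1}\,(1-t)^\gamma|x(t)|<\infty ,
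\]
while $x(1-e^{-2\pi j})$ converges in $\R^n$ as $j\to\infty$.
\end{theorem}

We look for a solution that is close to a profile periodic in $\tau=-\log(1-t)$. For functions on $(-\infty,1)$ let
\[
\mathbb Dv(t)=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty\frac{v(t)-v(t-h)}{h^{1+\gamma}}\,dh .
\]
This equals $\partial_t^\gamma v$ if $v$ is smooth and vanishes for $t\le0$. The beta integral gives
\begin{equation}\label{power}
\mathbb D(1-t)^{-s}=m(s)(1-t)^{-s-\gamma},\qquad m(s)=\frac{\Gamma(s+\gamma)}{\Gamma(s)},\qquad \operatorname{Re}s>-\gamma .
\end{equation}
Let $\mathcal M_s$ be the Fourier multiplier $e^{i\xi\tau}\mapsto m(s+i\xi)e^{i\xi\tau}$. We write $H^a_+$ for the functions in $H^a(\R;\R^d)$ that are supported in $[0,\infty)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem-alg}
There are $d\in\mathbb N$, a nonzero trigonometric polynomial $U:\R/2\pi\mathbb Z\to\R^d$ and a homogeneous quadratic map $Q:\R^d\to\R^d$ such that $U(0)=0$ and $\mathcal M_\gamma U=Q(U)$.
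\end{lemma}

\begin{lemma}\label{lem-fred}
For some $\sigma\in(0,\gamma)$, the range of $\mathcal M_{-\sigma}-Q'(U):H^{1+\gamma}_+\to H^1_+$ has finite codimension.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-quad}]
By \eqref{power} and Lemma \ref{lem-alg}, $v(t)=(1-t)^{-\gamma}U(\tau)$ solves $\mathbb Dv=Q(v)$ on $(-\infty,1)$. Let $\chi$ be smooth, equal to $0$ for $t\le1/4$ and to $1$ for $t\ge1/2$. Put $v_*=\chi v$ and $z_*=\partial_t^\gamma v_*-Q(v_*)$. For $t>1/2$,
\[
z_*(t)=\frac\gamma{\Gamma(1-\gamma)}\int_{-\infty}^{1/2}\frac{(1-\chi(s))v(s)}{(t-s)^{1+\gamma}}\,ds .
\]
So $z_*$ is smooth on $[0,1]$, and it vanishes near $0$. It remains to replace $z_*$ by a forcing that a quadratic system can generate.

Let $\mathcal P$ be the span of the powers $t^{k\gamma}$, with $k\in\mathbb N$ and $k\gamma>1$, and with coefficients in $\R^d$. We seek $\zeta\in\mathcal P$ and $W\in H^{1+\gamma}_+$ such that $u=v_*+(1-t)^\sigma W(\tau)$ solves $\partial_t^\gamma u=Q(u)+\zeta$. For $W\in C_c^\infty(0,\infty)$, \eqref{power} and Fourier inversion give
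\[
(1-t)^\sigma W=g_\gamma*\big((1-t)^{\sigma-\gamma}\mathcal M_{-\sigma}W\big)\quad\text{on }[0,1).
\]
By density this holds for $W\in H^{1+\gamma}_+$. So it suffices to solve
\begin{equation}\label{N}
\mathcal N(W):=\mathcal M_{-\sigma}W-\chi Q'(U)W-e^{-(\gamma+\sigma)\tau}Q(W)=J(\zeta-z_*),
\end{equation}
where $(J\zeta)(\tau)=e^{-(\gamma-\sigma)\tau}\zeta(1-e^{-\tau})$ for $\tau\ge0$.

The map $J$ is bounded from $\{\zeta\in C^1[0,1]:\zeta(0)=0\}$ to $H^1_+$. Every function in $C_c^\infty(0,1)$ is a $C^1$ limit of elements of $\mathcal P$. To see this, fix $k\gamma>1$ and apply the Weierstrass theorem, in the variable $t^\gamma$, to $t^{1-k\gamma}$ times its derivative. Hence $J\mathcal P$ is dense in $H^1_+$.

The map $\mathcal N:H^{1+\gamma}_+\to H^1_+$ is smooth, with $\mathcal N(0)=0$. Its derivative at $0$ differs from the operator of Lemma \ref{lem-fred} by the compact operator $(1-\chi)Q'(U)$. The range of $\mathcal N'(0)$ is therefore closed and of finite codimension. By density it has a complement $J\mathcal P_0$, with $\mathcal P_0\subset\mathcal P$ of finite dimension. By the implicit function theorem, the image of
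\[
(W,\zeta_0)\mapsto\mathcal N(W)+J\zeta_0,\qquad (W,\zeta_0)\in H^{1+\gamma}_+\times\mathcal P_0,
\]
contains a neighborhood of $0$. That neighborhood contains $J(\zeta_1-z_*)$ for some $\zeta_1\in\mathcal P$. This solves \eqref{N} with $\zeta=\zeta_1-\zeta_0$.

Write $\zeta=\sum_{k=1}^Kc_ks_k$, where $s_k=t^{k\gamma}/\Gamma(1+k\gamma)$. Then $x=(u,s_0,\dots,s_K)$ solves the homogeneous quadratic system
\[
\partial_t^\gamma u=Q(u)+\sum_{k=1}^Kc_ks_0s_k,\qquad \partial_t^\gamma s_0=0,\qquad \partial_t^\gamma s_k=s_0s_{k-1}\quad(1\le k\le K).
\]
Since $W$ is bounded, $u-v_*\to0$ as $t\uparrow1$. The conclusion follows from $U\not\equiv0$ and $U(2\pi j)=0$.
\end{proof}

\begin{remark}
We record two consequences and one limitation.
\begin{enumerate}
\item Let $A$ be any operator satisfying (HA), and identify $\R^n$ with $X_n$. The map $f(v)=A\Pi_nv+\mathcal Q(\Pi_nv)$ satisfies (Hf) for all admissible $\alpha,\beta$, and $x$ solves \eqref{eq} with $z=0$. So (HG) cannot be omitted from Theorem \ref{thm-lim}, whatever the operator and the norm.
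\item The function $x$ is also a spatially constant solution of the reaction-diffusion system $\partial_t^\gamma u-\Delta u=\mathcal Q(u)$ with Neumann boundary conditions.
\item The operator in Theorem \ref{thm-scalar} is built for the purpose. We do not know whether a scalar $f$ can produce intermittent blow-up when $A=-\Delta$ and $\alpha>1$. We also do not settle the question for the nonlocal Burgers equation of \cite[Example 6.3]{AGW}.
\end{enumerate}
\end{remark}

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-ridge}}]
After a linear change of variables, $|\cdot|_\alpha$ is the Euclidean norm. By the Hahn--Banach theorem, it suffices to show that a compactly supported distribution $\Theta$ which annihilates all the stated ridge functions also annihilates $\Phi$.

Let $\Theta_\delta$ be the convolution of $\Theta$ with a mollifier supported in the ball of radius $\delta$. It annihilates $H((\nu,\cdot))$ whenever $|\nu|=1$ and $H$ is supported in $\{|s|>\rho+\delta\}$. So $\Theta_\delta$ has integral zero over every hyperplane at distance greater than $\rho+\delta$ from the origin. Helgason's support theorem \cite[Chapter I, Theorem 2.6]{Hel} says that a compactly supported continuous function with this property vanishes outside the ball of radius $\rho+\delta$. Letting $\delta\to0$, we see that $\Theta$ is supported in the closed ball of radius $\rho$. Hence $\Theta(\Phi)=0$.
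\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-alg}}]
Put $m_k=m(\gamma+ik)$, $a_k=m_{k+1}-m_k$ and $b_k=(k+1)m_{k+1}-km_k$. We first show that
\begin{equation}\label{indep}
\text{the six sequences }(a_{k+l})_{k\in\mathbb Z},\ (b_{k+l})_{k\in\mathbb Z},\ l=0,1,2,\text{ are linearly independent.}
\end{equation}
A linear relation among them means that
\[
F(x)=\sum_{l=0}^2\big(c_l+c_l'(x+l)\big)\,m(\gamma+i(x+l))
\]
is constant on $\mathbb Z$. By Stirling's formula and the reflection formula, $F$ is holomorphic and polynomially bounded in $\operatorname{Re}x\ge1$. By Carlson's theorem, $F$ is constant. Since $\gamma\notin\mathbb Z$, the factor $m(\gamma+i(x+l))$ has poles at $x=-l+i(2\gamma+j)$ for $j=0,1,\dots$, and the other two terms are regular there. So each affine coefficient has infinitely many zeros, which proves \eqref{indep}.

Fix $N\ge5$ so large that the six sequences are independent on $-N\le k\le N-3$. Let $\mathcal U$ be the space of real trigonometric polynomials $w$ of degree at most $N$ such that
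\[
w(0)=(\mathcal M_\gamma w)(0)=(\mathcal M_\gamma w)'(0)=0 .
\]
The operator $\mathcal M_\gamma$ preserves real functions. We claim that $\mathcal M_\gamma\mathcal U$ lies in the span of the products $ww'$ with $w,w'\in\mathcal U$. The lemma then follows by taking a basis of $\mathcal U$ as the components of $U$.

To prove the claim we may use complex coefficients. Write $w=(e^{i\tau}-1)\sum_{k=-N}^{N-1}q_ke^{ik\tau}$. Then $w\in\mathcal U$ exactly when $q$ lies in
\[
L=\Big\{q\in\mathbb C^{2N}:\ \sum a_kq_k=\sum b_kq_k=0\Big\}.
\]
In that case $\mathcal M_\gamma w$ is divisible by $(e^{i\tau}-1)^2$. So it suffices to show that the convolutions $q*q'$, with $q,q'\in L$, span all sequences indexed by $-2N,\dots,2N-2$. Suppose that $(\lambda_k)$ annihilates them. The symmetric matrix $\mathcal H=(\lambda_{j+k})_{-N\le j,k<N}$ then maps $L$ into $\operatorname{span}(a,b)$. We must show that $\mathcal H=0$.

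For $q$ with $q_{N-1}=0$, let $Sq$ be the shifted sequence $(Sq)_k=q_{k-1}$. Then $(\mathcal HSq)_k=(\mathcal Hq)_{k+1}$ for $-N\le k\le N-2$. By the independence,
\begin{equation}\label{shift}
\mathcal Hq,\ \mathcal HSq\in\operatorname{span}(a,b)\quad\Longrightarrow\quad \mathcal Hq=\mathcal HSq=0 .
\end{equation}
Let $L_1=\{q\in L:q_{N-1}=0,\ Sq\in L\}$ and $L_2=\{q\in L_1:Sq\in L_1\}$. Again by the independence,
\[
\dim L=2N-2,\qquad \dim L_1=2N-5,\qquad \dim L_2=2N-8 .
\]
Since $L_1\cap SL_1=SL_2$, it follows that $L_1+SL_1=L$. By \eqref{shift}, $\mathcal H$ vanishes on $L$. By symmetry, its whole range lies in $\operatorname{span}(a,b)$. Applying \eqref{shift} to the coordinate vectors gives $\mathcal H=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-fred}}]
Consider first $\mathcal M_s-Q'(U):H^\gamma\to L^2$ on $\R/2\pi\mathbb Z$. This family is holomorphic in $\operatorname{Re}s>-\gamma$. By Stirling's formula, each member is a compact perturbation of the multiplier $(1+ik)^\gamma$. It is invertible for large real $s$, because then $|m(s+ik)|\ge\frac12|s+ik|^\gamma$ for all $k$. By the analytic Fredholm theorem, it is invertible outside a discrete set. Choose $\sigma\in(0,\gamma)$ so that the segment $-\sigma+i[0,1]$ avoids this set.

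The operators on that segment are the fibers of $\mathcal L=\mathcal M_{-\sigma}-Q'(U)$ in the Floquet--Bloch decomposition of $L^2(\R)$. Their inverses are uniformly bounded. Hence $\mathcal L:H^\gamma(\R)\to L^2(\R)$ is invertible.

Let $\mathcal K$ be the multiplier $(1+i\xi)^{-\gamma}$, that is, convolution with $e^{-\tau}g_\gamma(\tau)$. Then $\mathcal B=\mathcal L\mathcal K$ is invertible on $L^2(\R)$. Both $\mathcal K$ and $\mathcal L$ preserve support in $[0,\infty)$, the latter because $\mathbb Dv(t)$ depends only on the past of $v$. Moreover
\[
\mathcal B=I+\mathcal K_1-Q'(U)\mathcal K,
\]
where $\mathcal K$ and $\mathcal K_1$ are multipliers with continuous symbols vanishing at infinity.

Let $1_\pm$ denote multiplication by the indicator of $\pm(0,\infty)$. For convolution with a $C_c^\infty$ kernel, the block from the negative to the positive half-line is Hilbert--Schmidt. Approximating the two symbols uniformly by Fourier transforms of such kernels shows that $1_+\mathcal B1_-$ is compact. For $h\in L^2(0,\infty)$,
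\[
\mathcal B1_+\mathcal B^{-1}h=h-1_+\mathcal B1_-\mathcal B^{-1}h .
\]
So $\mathcal B(L^2(0,\infty))$ has finite codimension in $L^2(0,\infty)$, and it is contained in $\mathcal L(H^\gamma_+)$.

Finally, suppose that $W\in H^\gamma_+$ and $\mathcal LW=h\in H^1_+$. We have $\mathcal M_{-\sigma}W=h+Q'(U)W$, and $|m(-\sigma+i\xi)|\sim|\xi|^\gamma$ as $|\xi|\to\infty$. Finitely many iterations give $W\in H^{1+\gamma}_+$. This proves the lemma.
\end{proof}

\end{document}
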